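# On the Limits of Low-Noise Consistency for Convex Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Mackey and Jordan showed that the usual pairwise convex losses are inconsistent for ranking even under a low-noise condition, while a linear loss with one score per result is consistent there. We show that once their condition is relaxed by any constant factor, however close to one, inconsistency extends to every convex loss with fewer than $\max\{2m-3,\ m(m-1)/50\}$ outputs, where $m$ is the number of results. This holds however the outputs are converted to a ranking. The previously known quadratic bound required consistency on all distributions. We obtain a dichotomy for monotone, scale-invariant transitivity conditions: the least dimension of a consistent convex loss is either exactly $m-1$ or of order $m^2$. Under the unrelaxed condition, we show that pairwise losses remain inconsistent as long as even one linear relation ties their margins together.

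&nbsp;

A ranking method usually learns one score for each of $m$ results by minimizing a convex loss, and then sorts the scores. Its quality is measured by the weight of the observed preferences that the sorted list violates. The method is consistent if driving the convex risk to its infimum also drives this pairwise risk to its infimum.

Duchi et al. (2010) studied consistency under a *low-noise condition*. Write $D_{ij}$ for the expected net preference for result $i$ over result $j$. Their condition is the case $\kappa=1$ of

$$D_{ij}>0,\ D_{jk}>0\quad\Longrightarrow\quad D_{ik}\ge \kappa\,(D_{ij}+D_{jk}). \tag{1}$$

Their main negative result (Theorem 11) is that sums of convex functions of score differences are inconsistent even under this condition. They also gave a different convex loss that is consistent under it. Calauzènes et al. (2012) later ruled out all convex losses on scores, and Ramaswamy & Agarwal (2016) showed that a consistent convex loss needs at least $\binom m2-2$ outputs. These two results, however, ask for consistency with no restriction on noise, where even finding the best ranking is NP-hard. They leave open how far beyond the low-noise condition a convex method with few outputs can go.

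We show that the constant in Eq. (1) cannot be lowered at all. For every $0<\kappa<1$, a convex loss that is consistent under Eq. (1) needs at least

$$\max\{2m-3,\ m(m-1)/50\}$$

outputs. The bound does not depend on $\kappa$ and has the optimal order. It assumes nothing about the form or smoothness of the loss, or about the rule that turns outputs into a ranking. For $m\ge4$ it excludes every convex loss on scores. At $\kappa=1$, by contrast, the least dimension is $m-1$.

Section 1 sets up the problem. Section 2 contains the negative results: it first strengthens the theorem of Duchi et al. under their own condition (Theorem 4) and then proves the quadratic bound (Theorem 8). Section 3 gives the matching positive results and the dichotomy, and compares them with earlier work. Section 4 concludes.

## 1. Consistency on a Class of Distributions

Fix $m\ge3$ and a finite set $\mathcal G$ of weighted directed acyclic graphs on $\{1,\dots,m\}$. A graph $G$ has weights $a^G_{ij}\ge0$, with weight zero on absent edges. For a distribution $p$ on $\mathcal G$, put $a_{ij}=\sum_Gp_Ga^G_{ij}$. The conditional risk of a ranking $\pi$ is

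$$\ell(p,\pi)=\sum_{i\ne j}a_{ij}\,1(\pi\text{ puts }j\text{ above }i).$$

Let $\mathbb S$ be the space of skew-symmetric $m\times m$ matrices, with inner product $\langle X,Y\rangle=\sum_{i<j}X_{ij}Y_{ij}$. Write $E^{ij}=e_ie_j^\top-e_je_i^\top$. The *graph* of $X\in\mathbb S$ has an edge $i\to j$ whenever $X_{ij}>0$. The *difference matrix* $D(p)\in\mathbb S$ has entries $a_{ij}-a_{ji}$, and $D^G$ denotes its value at the point mass on $G$. We have

$$\ell(p,\pi)=\frac12\sum_{i\neq j}a_{ij}-\frac12\sum_{i\text{ above }j\text{ in }\pi}D(p)_{ij}. \tag{2}$$

Thus, when the graph of $D(p)$ is acyclic, a ranking is optimal exactly when it respects every edge of that graph.

We assume throughout that the observations can express preferences in every direction.

**Assumption A.** *The origin is an interior point of $\operatorname{conv}\{D^G:G\in\mathcal G\}\subset\mathbb S$.*

This holds if $\mathcal G$ contains all *comparisons*, the graphs with a single edge of weight one, since their difference matrices are the $E^{ij}$. It also holds if $\mathcal G$ contains all total orders with unit weights. Indeed, their difference matrices are closed under negation, and they span $\mathbb S$ because swapping adjacent results changes the matrix by $2E^{ij}$. Our lower bounds pass to infinite sets of graphs by restriction to such a finite subset.

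**Definition 1.** *A* convex surrogate of dimension $d$ *consists of a nonempty convex set $C\subset\mathbb R^d$, convex functions $\varphi(\cdot,G):C\to[0,\infty)$, and an arbitrary* decoder *$\sigma$ from $C$ to rankings. Put*

$$W(p,u)=\sum_Gp_G\varphi(u,G),\qquad W^*(p)=\inf_{u\in C}W(p,u).$$

*The surrogate is* consistent on *$\mathcal L\subset\mathbb S$ if, whenever $D(p)\in\mathcal L$,*

$$W^*(p)<\inf\{W(p,u):\sigma(u)\text{ does not minimize }\ell(p,\cdot)\}.$$

This is the edge-consistency of Duchi et al. (2010), restricted to a class and with a general decoder in place of sorting. It agrees with the notion of calibration in Ramaswamy & Agarwal (2016). If it fails at $p$, then already on a problem with a single query, the surrogate risk can converge to its infimum while the ranking risk stays bounded away from its own.

**Definition 2.** *A* transitivity rule *is a continuous function $F:[0,\infty)^2\to[0,\infty)$ that is positive on $(0,\infty)^2$. Its class $\mathcal L_F$ consists of the $X\in\mathbb S$ such that*

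$$X_{ij}>0,\ X_{jk}>0\quad\Longrightarrow\quad X_{ik}\ge F(X_{ij},X_{jk}).$$

*We write $d_F$ for the least dimension of a convex surrogate that is consistent on $\mathcal L_F$.*

Every member of $\mathcal L_F$ has a transitive, and hence acyclic, graph. The low-noise condition of Duchi et al. (2010, Definition 8) is the rule $F(s,t)=s+t$, and we call its class $\mathcal L_{s+t}$.

Say that $X,Y\in\mathbb S$ *conflict* if $X_{ij}>0>Y_{ij}$ for some $i,j$. A sequence $(u_n)$ is *minimizing* for $p$ if $W(p,u_n)\to W^*(p)$. Our lower bounds use consistency only through the following fact.

**Lemma 3.** *Let a surrogate be consistent on $\mathcal L_F$. If $D(p)$ and $D(p')$ lie in $\mathcal L_F$ and conflict, then no sequence is minimizing for both $p$ and $p'$.*

**Proof** Along such a sequence, $\sigma(u_n)$ would eventually be optimal for both distributions. It would then put $i$ above $j$ and $j$ above $i$. □

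## 2. The Fragility of Low-Noise Consistency

### 2.1. Inconsistency of margin losses

We begin with the unrelaxed condition. A pairwise loss on scores $\alpha$ sees only the margins $t_{ij}=\alpha_i-\alpha_j$, which fill a subspace of $\mathbb S$ of dimension $m-1$. One might try to restore consistency by enlarging this subspace, or by replacing sorting with another decoder.

Call a subspace $T\subset\mathbb S$ *expressive* if, for every ranking, some $t\in T$ has $t_{ij}>0$ whenever $i$ is above $j$. Every subspace containing the score differences is expressive. Suppose that $\mathcal G$ contains the comparisons. A *margin loss* on $T$ is a surrogate with $C=T$ whose value on the comparison $i\to j$ is $f_{ij}(t_{ij})$, where each $f_{ij}:\mathbb R\to[0,\infty)$ is convex, non-increasing and not minimized at $0$. Its values on other graphs play no role.

**Theorem 4.** *Let $T\ne\mathbb S$ be expressive. For every margin loss on $T$ there are two distributions on the comparisons, each with all probabilities positive, such that*

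1. *their surrogate risks have a common minimizer, and*
2. *their difference matrices conflict, and each has the form $(s_i-s_j)_{ij}$ with distinct $s_1,\dots,s_m$.*

*In particular, no decoder makes the loss consistent on $\mathcal L_{s+t}$.*

**Proof** Rescaling $p$ changes neither minimizers nor signs, so we work with unnormalized weights $p_{ij}>0$. Choose $z\in T^\perp$ and a pair $k,l$ with $z_{kl}\ne0$. Choose $s\in\mathbb R^m$ whose only tie is $s_k=s_l$, and set

$$p_{ij}=(s_i-s_j)_++\eta,$$

with $\eta>0$ to be fixed below. Then $D(p)_{ij}=s_i-s_j$.

Each $f_{ij}$ has a negative right derivative at $0$. So there is $\gamma>0$ such that all subgradients of all $f_{ij}$ on $(-\infty,0]$ are at most $-\gamma$. In particular $W(p,\cdot)$ is coercive and has a minimizer $t\in T$. By optimality, there are $g_{ij}\in\partial f_{ij}(t_{ij})$ such that the matrix

$$\Gamma_{ij}=p_{ij}g_{ij}-p_{ji}g_{ji}$$

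lies in $T^\perp$.

We claim that, for small $\eta$,

$$g_{ij}\ne g_{ji}\quad\text{whenever }s_i>s_j. \tag{3}$$

Take $\tau\in T$ with $\tau_{ij}>0$ whenever $s_i>s_j$, and put $c=\sum_{a\ne b}(s_a-s_b)_+f_{ab}(0)$. Scale $\tau$ up until

$$(s_i-s_j)\big(\gamma\tau_{ij}-f_{ij}(0)\big)>c+1\quad\text{whenever }s_i>s_j.$$

Then fix $\eta$ with $\eta\sum_{a\ne b}f_{ab}(\tau_{ab})\le1$. Monotonicity gives $W(p,\tau)\le c+1$. Since $\langle\Gamma,\tau-t\rangle=0$,

$$c+1\ge W(p,\tau)-W(p,t)=\sum_{a\ne b}p_{ab}\big[f_{ab}(\tau_{ab})-f_{ab}(t_{ab})-g_{ab}(\tau_{ab}-t_{ab})\big],$$

and every bracket is nonnegative. Suppose $s_i>s_j$ and $g_{ij}=g_{ji}$. One of $t_{ij},t_{ji}$ is nonpositive, so $g_{ij}\le-\gamma$. Convexity gives $f_{ij}(t_{ij})-g_{ij}t_{ij}\le f_{ij}(0)$. The $(i,j)$ bracket is therefore at least $\gamma\tau_{ij}-f_{ij}(0)$, and this term alone exceeds $c+1$. The contradiction proves Eq. (3).

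Now, for $\delta$ near zero, put $s'=s+\delta e_k$ and $\lambda=\delta g_{kl}/z_{kl}$. We seek weights satisfying

$$p'_{ij}-p'_{ji}=s'_i-s'_j,\qquad p'_{ij}g_{ij}-p'_{ji}g_{ji}=\Gamma_{ij}+\lambda z_{ij}. \tag{4}$$

For the pair $k,l$, take $p'_{kl}=\eta+\delta$ and $p'_{lk}=\eta$. For every other pair, Eq. (3) makes Eq. (4) a nonsingular $2\times2$ system. Its solution tends to $(p_{ij},p_{ji})$ as $\delta\to0$, so all weights are positive for small $|\delta|$. Because $\Gamma+\lambda z\in T^\perp$, the point $t$ minimizes $W(p',\cdot)$ on $T$.

A small positive and a small negative $\delta$ give the two distributions. Their difference matrices satisfy the low-noise inequality with equality, so Lemma 3 applies. □

Taking $T$ to be the score differences recovers Theorems 11 and 12 of Duchi et al. (2010) for nonnegative, non-increasing convex functions. (There all the $f_{ij}$ are equal. If they are minimized at $0$, then $t=0$ is optimal for every distribution on comparisons, and inconsistency is immediate.)

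The hypothesis $T\neq\mathbb S$ is needed. On $T=\mathbb S$, with all probabilities positive, the logistic loss has the unique minimizer $t_{ij}=\log(p_{ij}/p_{ji})$, which has the same signs as $D(p)$.

### 2.2. Flat directions of a convex surrogate

We now consider an arbitrary convex surrogate of dimension $d$, and first parametrize distributions by their difference matrices.

By Assumption A there is a distribution $p^0$ with full support and $D(p^0)=0$. To get one, mix the uniform distribution $q$ with a distribution whose difference matrix is a small negative multiple of $D(q)$. Assumption A also shows that $w\mapsto\sum_Gw_GD^G$ maps $\{w:\sum_Gw_G=0\}$ onto $\mathbb S$. Let $\Lambda$ be a linear right inverse, and put

$$p(X)=p^0+\Lambda X,\qquad V(X)=W^*(p(X)).$$

Then $D(p(X))=X$. Fix $r>0$ such that $p(X)$ has positive entries whenever $\|X\|<3r$. On this ball $V$ is finite and concave, and hence continuous.

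**Definition 5.** *Let $\|X\|<r$. A unit vector $v\in\mathbb S$ is* flat at $X$ *if*

$$V(X+rv)+V(X-rv)=2V(X).$$

*Let $L(X)$ be the span of the flat vectors at $X$. A subspace is* rigid at $X$ *if it contains no flat vector at $X$.*

The step length $r$ is the same at every $X$. This is what gives part (c) of the next lemma, whose proof is in Appendix A.

**Lemma 6.** *Let $\|X\|<r$.*

*(a) If $v\in L(X)$ and $\theta>0$ is small enough, then $p(X+\theta v)$ and $p(X-\theta v)$ have a common minimizing sequence.*

*(b) Every subspace that is rigid at $X$ has dimension at most $d$.*

*(c) A subspace that is rigid at $X$ is rigid at all points sufficiently close to $X$.*

We will build a large rigid subspace in $m-1$ steps. Each step moves $X$ so little that, by (c), the dimensions already gained are kept.

### 2.3. Cuts and stars

The next lemma supplies the gain at each step. For a set $B$ of results, let $\mathbb S_B$ be the skew-symmetric matrices indexed by $B$. Call $Z\in\mathbb S_B$ *one-way* if there is $A\subset B$ such that every edge of its graph goes from $A$ to $B\setminus A$. Such a graph has no directed path of length two, and $-Z$ is one-way whenever $Z$ is. The *star* of $x\in B$ is the subspace

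$$\mathbb S_{B,x}=\operatorname{span}\{E^{xy}:y\in B\setminus\{x\}\}.$$

**Lemma 7.** *Let $|B|=k\ge2$, and let $K\subset\mathbb S_B$ be a subspace containing no nonzero one-way matrix. Then there are $x\in B$ and a subspace $U'\subset\mathbb S_{B,x}$ with $U'\cap K=\{0\}$ and*

$$\dim U'\ge\rho(k):=\max\Big\{\min\{2,k-1\},\ \frac{k-1}{25}\Big\}.$$

**Proof** For $x\in B$, let

$$T_x=\{(M_{xy})_{y\ne x}:M\in K^\perp\},\qquad \rho_x=\dim T_x.$$

The space $T_x$ is the orthogonal projection of $K^\perp$ onto the star of $x$. Its orthogonal complement in the star is $K\cap\mathbb S_{B,x}$, so $T_x$, viewed as a subspace of the star, meets $K$ only in zero. It suffices to show that $\max_x\rho_x\ge\rho(k)$.

*Separating each cut.* Let $A$ be a nonempty proper subset of $B$. The convex hull of $\{E^{xy}:x\in A,\ y\notin A\}$ is compact and disjoint from $K$. By separation there is $M^A\in K^\perp$ with

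$$M^A_{xy}>0\quad\text{for }x\in A,\ y\notin A. \tag{5}$$

Taking $A=\{x\}$ shows that $T_x$ contains a strictly positive vector. Hence $\rho_x\ge1$, and no off-diagonal entry vanishes identically on $K^\perp$. After a small perturbation within $K^\perp$, we may assume that all off-diagonal entries of every $M^A$ are nonzero. For $A=\varnothing$ and $A=B$, let $M^A$ be any element of $K^\perp$ with this last property.

Let $\chi_A$ equal $1$ on $A$ and $-1$ off $A$, and define

$$N_x(A)=\{y\ne x:\chi_A(x)M^A_{xy}<0\}.$$

Eq. (5) and skew symmetry give two facts.

- (i) Every $y\in N_x(A)$ is on the same side of the cut $A$ as $x$.
- (ii) If $x\ne y$ are on the same side, exactly one of $y\in N_x(A)$ and $x\in N_y(A)$ holds.

*The bound $2$.* Suppose $k\ge3$ and every $\rho_x=1$. Then each $T_x$ is spanned by a positive vector, so each $N_x(A)$ is either empty or all of $B\setminus\{x\}$. For a nonempty proper $A$, fact (i) forces all these sets to be empty. This contradicts (ii), since some two results are on the same side.

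*The bound $(k-1)/25$.* Put $n=k-1$, and let $A$ be a uniformly random subset of $B$. By (i) and (ii), $\sum_x|N_x(A)|$ is the number of pairs on the same side, whose mean is $\frac12\binom k2$. So we can fix $x$ with $\mathbb E|N_x(A)|\ge n/4$.

Let $\mathcal N$ be the family of values taken by $N_x(A)$. By (i), $\mathbb P(N_x(A)=S)\le2^{-|S|}$ for every $S$. Jensen's inequality gives

$$|\mathcal N|\ge\sum_{S\in\mathcal N}2^{|S|}\,\mathbb P(N_x(A)=S)=\mathbb E\,2^{|N_x(A)|}\ge2^{n/4}. \tag{6}$$

On the other hand, each member of $\mathcal N$ is the set of negative coordinates of some $w\in T_x$ with no zero coordinate. Any set $J$ of $\rho_x+1$ coordinates satisfies a nontrivial relation $\sum_{y\in J}\lambda_yw_y=0$ on $T_x$. No member of $\mathcal N$ meets $J$ in exactly $\{y\in J:\lambda_y<0\}$, because the sum would then be positive. Thus $\mathcal N$ has VC dimension at most $\rho_x$.

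By the Sauer–Shelah lemma (Sauer, 1972), a family of subsets of an $n$-element set with VC dimension at most $h$, where $1\le h\le n$, has at most $(en/h)^h$ members. This expression increases with $h$ on $(0,n]$. If $\rho_x\le n/25$, we would get

$$|\mathcal N|\le(25e)^{n/25}<2^{n/4},$$

since $25e<68<2^{25/4}$. This contradicts Eq. (6). □

### 2.4. Inconsistency of general convex losses

We can now prove the main result.

**Theorem 8.** *Let $F$ be a transitivity rule such that $F(s,0)<s$ for arbitrarily small $s>0$, or $F(0,s)<s$ for arbitrarily small $s>0$. Every convex surrogate that is consistent on $\mathcal L_F$ has dimension*

$$d\ \ge\ \max\Big\{2m-3,\ \frac{m(m-1)}{50}\Big\}.$$

*In particular this holds for $F(s,t)=\kappa(s+t)$, for every $0<\kappa<1$.*

**Proof** Reversing all observed graphs and all decoded rankings exchanges the two arguments of $F$ and preserves Assumption A. So we may assume the first hypothesis.

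For $n=0,\dots,m-1$ we construct distinct results $x_1,\dots,x_n$, positive numbers $\varepsilon_1,\dots,\varepsilon_n$, and a subspace $U_n\subset\mathbb S$. Write

$$B_n=\{1,\dots,m\}\setminus\{x_1,\dots,x_n\},\qquad X_n=\sum_{a=1}^n\varepsilon_a\sum_{y\in B_a}E^{x_ay}.$$

Thus $X_n$ places $x_1,\dots,x_n$ at the top, in that order, and vanishes on $B_n\times B_n$. We maintain three properties.

- (P1) $F(\varepsilon_a,0)<\varepsilon_a$ for $a\le n$, and $F(\varepsilon_a,\varepsilon_b)<\varepsilon_a$ for $a<b\le n$.
- (P2) $\|X_n\|<r$, and $U_n$ is rigid at $X_n$.
- (P3) Every matrix in $U_n$ vanishes on $B_n\times B_n$, and $\dim U_n\ge\sum_{k=m-n+1}^m\rho(k)$.

They hold for $n=0$ with $U_0=\{0\}$. Suppose they hold for some $n\le m-2$, and abbreviate $X=X_n$ and $B=B_n$.

*Step 1: every $Y\in\mathbb S$ close enough to $X$ whose restriction $Y|_B$ is one-way lies in $\mathcal L_F$.* On pairs not contained in $B$, the entries of $X$ are nonzero, so $Y$ has the same signs as $X$ there. In particular, no edge of $Y$ leaves $B$.

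Consider a path $i\to j\to h$ in the graph of $Y$. If $i$ were in $B$, the whole path would lie in $B$, which is impossible for a one-way matrix. So $i=x_a$ for some $a$, and $j,h\in B_a$. It follows that $X_{ij}=X_{ih}=\varepsilon_a$. Moreover $X_{jh}=0$ if $j\in B$, and $X_{jh}=\varepsilon_b$ if $j=x_b$, where $b>a$. In both cases (P1) gives

$$X_{ih}>F(X_{ij},X_{jh}).$$

There are finitely many triples and $F$ is continuous, so the same inequality holds for $Y$ when $Y$ is close enough to $X$.

*Step 2: the subspace $K=\{v|_B:v\in L(X)\}$ contains no nonzero one-way matrix.* Suppose that $v\in L(X)$ and that $v|_B$ is nonzero and one-way. For small $\theta>0$, both $X+\theta v$ and $X-\theta v$ lie in $\mathcal L_F$ by Step 1. They conflict, because their restrictions to $B$ are $\pm\theta v|_B$. By Lemma 6(a), the corresponding distributions have a common minimizing sequence. This contradicts Lemma 3.

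*Step 3: enlarging the rigid subspace.* Apply Lemma 7 to $K$, obtaining a result $x_{n+1}\in B$ and a subspace $U'$ of its star. Extend the matrices in $U'$ by zeros, and put $U_{n+1}=U_n+U'$. By (P3) the sum is direct, so the dimension grows by at least $\rho(m-n)$. All matrices in $U_{n+1}$ vanish on $B_{n+1}\times B_{n+1}$. This gives (P3) for $n+1$.

The subspace $U_{n+1}$ is rigid at $X$. Indeed, suppose $v=w+w'$ is flat at $X$, with $w\in U_n$ and $w'\in U'$. Then $w'|_B=v|_B\in K$, so $w'=0$. Hence $v\in U_n$, contrary to (P2).

*Step 4: moving the base point.* By Lemma 6(c), property (P2) holds for $n+1$ whenever $\varepsilon_{n+1}$ is small enough. By continuity and $F(\varepsilon_a,0)<\varepsilon_a$, so do the inequalities $F(\varepsilon_a,\varepsilon_{n+1})<\varepsilon_a$ for $a\le n$. The hypothesis on $F$ lets us choose such an $\varepsilon_{n+1}$ with $F(\varepsilon_{n+1},0)<\varepsilon_{n+1}$. This completes the induction.

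Finally, Lemma 6(b) gives $d\ge\dim U_{m-1}\ge\sum_{k=2}^m\rho(k)$. The sum is at least $1+2(m-2)$, and it is also at least $\frac1{25}\binom m2$. □

Since $2m-3>m$ for $m\ge4$, we have the following consequence for score-based methods.

**Corollary 9.** *Let $m\ge4$ and $0<\kappa<1$. No bounded-below convex loss on $m$ scores is consistent under Eq. (1), whether or not it decomposes over edges, and whatever decoder is used.*

The relaxation need not even be by a constant factor. Theorem 8 also applies to $F(s,t)=(s+t)/(1+(s+t)^q)$ for every $q>0$. For large $q$, this rule agrees with the low-noise rule to high order at the origin.

## 3. Conditions for Linear Dimension

We next show that Theorem 8 has the right order and the right hypothesis. Both upper bounds below use known losses. The first is the least-squares surrogate of Ramaswamy et al. (2013). The second is the linear loss of Duchi et al. (2010) with a quadratic regularizer, and the argument for it is that of their Lemma 14.

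**Lemma 10.** *Every transitivity rule satisfies $d_F\le\binom m2$. If $F(s,t)\ge\max\{s,t\}$ for all $s,t>0$, then $d_F\le m-1$.*

**Proof** For the first bound, take $\varphi(u,G)=\|u-D^G\|^2$ on $\mathbb S$, and let $\sigma(u)$ maximize $\sum_{i\text{ above }j}u_{ij}$. The excess surrogate risk is $\|u-D(p)\|^2$. There are finitely many rankings, so by Eq. (2), $\sigma(u)$ is optimal for all $u$ in a neighborhood of $D(p)$.

For the second bound, let $b_i(X)=\sum_jX_{ij}$. Take $\varphi(u,G)=\|u-b(D^G)\|^2$ on the hyperplane $\sum_iu_i=0$ in $\mathbb R^m$, and decode by sorting. The excess risk is $\|u-b(D(p))\|^2$. So it suffices to show that $X\in\mathcal L_F$ and $X_{ik}>0$ imply $b_i(X)>b_k(X)$.

Let $j\notin\{i,k\}$. If $k\to j$, the rule gives $X_{ij}\ge X_{kj}$. If $j\to i$, it gives $X_{jk}\ge X_{ji}$, which is the same inequality. Otherwise $X_{ij}\ge0\ge X_{kj}$. Summing over $j$ gives $b_i(X)-b_k(X)\ge2X_{ik}>0$. □

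No rule, however strong, allows a smaller dimension. The proof of this is in Appendix A.

**Lemma 11.** *Every transitivity rule satisfies $d_F\ge m-1$.*

**Theorem 12.** *Let $F$ be a transitivity rule that is non-decreasing in each argument and satisfies $F(cs,ct)=cF(s,t)$ for $c>0$. If $F(s,t)\ge\max\{s,t\}$ for all $s,t>0$, then $d_F=m-1$. Otherwise*

$$\max\Big\{2m-3,\ \frac{m(m-1)}{50}\Big\}\le d_F\le\frac{m(m-1)}2.$$

**Proof** The first case follows from Lemmas 10 and 11. Monotonicity and homogeneity give $F(s,t)\ge\max\{sF(1,0),\,tF(0,1)\}$. In the second case, therefore, $F(1,0)<1$ or $F(0,1)<1$. By homogeneity Theorem 8 applies, and Lemma 10 gives the upper bound. □

The dividing line is the inequality that defines strong stochastic transitivity, imposed on pairs of strict preferences. The rule $\min\{s,t\}$ of moderate transitivity falls on the quadratic side. So does $\kappa\max\{s,t\}$ for every $0<\kappa<1$, a relaxation of the kind used for dueling bandits by Yue & Joachims (2011).

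### 3.1. Comparison with earlier work

Duchi et al. (2013, Theorems 2 and 3) removed several regularity assumptions from the inconsistency theorems of 2010, still for sums of convex functions of score differences decoded by sorting. Theorem 4 keeps monotonicity but allows any expressive proper subspace of margins, a different function for each pair, and any decoder. Theorem 8 needs only convexity. Its arbitrarily small relaxation of the noise condition is unavoidable, by Lemma 10.

The closest results to Theorem 8 are those of Calauzènes et al. (2012) and Ramaswamy & Agarwal (2016), described in the introduction. The latter has a better constant, but it assumes consistency on all distributions. On the positive side, Ramaswamy et al. (2013) give score-based surrogates for classes on which a prescribed linear statistic orders the results correctly, and a surrogate of quadratic dimension for acyclic difference graphs. Theorem 8 shows that the quadratic order is necessary there, and already on much smaller classes.

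The fact behind Lemma 6(b) is that a $d$-dimensional convex surrogate keeps the same minimizer along an affine set of distributions of codimension at most $d$. It is due to Ramaswamy & Agarwal (2016), and Finocchiaro et al. (2021) developed it under the name of flats. Zhang (2026) recently obtained a quadratic dimension bound for the multi-label $F_1$ loss in the same framework. These arguments look for one distribution through which no large flat can pass. The next proposition, proved in Appendix A, shows that this approach cannot give more than $2m$ in our setting.

**Proposition 13.** *Through every $X\in\mathcal L_F$ passes an affine subspace $H\subset\mathbb S$ of codimension at most $2m$ such that a single ranking is optimal for all of $H\cap\mathcal L_F$.*

The quadratic bound therefore depends on accumulating rigid directions along a sequence of nearby distributions, and on Lemma 7. The counting step in that lemma borrows the classical pairing of a random split with a growth function bound (Vapnik & Chervonenkis, 1971).

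## 4. Discussion

Among monotone, scale-invariant transitivity rules, the linear loss of Duchi et al. (2010) is already consistent for every rule that admits a convex surrogate of subquadratic dimension. For every other such rule, a consistent convex loss needs a constant fraction of the $\binom m2$ outputs used to estimate each pair separately.

Several questions remain. We have not determined the leading constant, which lies between $1/50$ and $1/2$. The proof of Theorem 8 uses pairs with zero net preference, which the low-noise condition permits, so it does not cover classes that exclude them. It also concerns exact consistency: the distribution on which a loss fails depends on the loss, and we give no uniform lower bound on the excess ranking risk. Finally, losses that aggregate several observations per query, as in Duchi et al. (2013), fall outside Definition 1.

## A. Deferred Proofs

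**Proof of Lemma 6** (a) Let $(u_n)$ be minimizing for $p(X)$, and put

$$R_n(Y)=W(p(Y),u_n)-V(Y).$$

Each $R_n$ is nonnegative and convex, and $R_n(X)\to0$. If $w$ is flat at $X$, then

$$R_n(X+rw)+R_n(X-rw)=2R_n(X)\to0,$$

so both terms tend to zero. By convexity, $R_n\to0$ on the convex hull of $X$ and the points $X\pm rw$ with $w$ flat. This hull contains $X\pm\theta v$ for every $v\in L(X)$ and all small $\theta$.

(b) Let $U\subset\mathbb S$ be a subspace with $\dim U>d$. We find a flat vector in $U$. Passing to the affine hull of $C$, which does not increase $d$, we may assume that $C$ has nonempty interior. Choose an increasing sequence of nonempty compact convex sets $C_n$ whose union is this interior, and put

$$V_n(Y)=\min_{u\in C_n}W(p(Y),u).$$

A finite convex function has the same infimum on $C$ as on its interior, as one sees by approaching any point along a segment from an interior point. So the concave functions $V_n$ converge pointwise to $V$ on the open ball of radius $3r$. The convergence is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8).

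Let $u_n$ minimize $W(p(X),\cdot)$ on $C_n$. Since $u_n$ is interior to $C$, the optimality condition and the sum rule for subgradients (Rockafellar, 1970, Theorems 27.4 and 23.8) give $g_G\in\partial\varphi(u_n,G)$ with

$$\Big\langle\sum_Gp(X)_G\,g_G,\ u-u_n\Big\rangle\ge0\quad\text{for all }u\in C_n. \tag{7}$$

The linear map $v\mapsto\sum_G(\Lambda v)_G\,g_G$ from $U$ to $\mathbb R^d$ has a unit vector $v_n$ in its kernel. Eq. (7) is unchanged when $X$ is replaced by $X\pm rv_n$. The weights $p(X\pm rv_n)$ are positive, so $u_n$ also minimizes these two risks on $C_n$. Hence

$$V_n(X+rv_n)+V_n(X-rv_n)=2V_n(X).$$

Along a subsequence, $v_n$ converges to a unit vector $v\in U$. By uniform convergence and the continuity of $V$, the vector $v$ is flat at $X$.

(c) Suppose $Y_n\to X$ and the subspace $U$ contains a flat vector $v_n$ at each $Y_n$. A subsequence of $(v_n)$ converges to a unit vector in $U$, which is flat at $X$ by the continuity of $V$. So $U$ is not rigid at $X$. □

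**Proof of Lemma 11** Consider a surrogate of dimension $d$ that is consistent on $\mathcal L_F$. A linear complement of $L(0)$ is rigid at $0$, so $\dim(\mathbb S/L(0))\le d$ by Lemma 6(b). Every one-way matrix lies in $\mathcal L_F$, and a nonzero one conflicts with its negative. By Lemmas 3 and 6(a), $L(0)$ contains no nonzero one-way matrix.

Let $z$ range over the unit sphere of the hyperplane $\sum_iz_i=0$ in $\mathbb R^m$, a sphere of dimension $m-2$. Its positive and negative parts $z^+$ and $z^-$ are both nonzero and have disjoint supports. So

$$Z(z)=z^+(z^-)^\top-z^-(z^+)^\top$$

is a nonzero one-way matrix. The map $z\mapsto Z(z)+L(0)$ into $\mathbb S/L(0)$ is therefore continuous, odd and nowhere zero. By the Borsuk–Ulam theorem, every continuous odd map from an $n$-dimensional sphere to a real vector space of dimension at most $n$ has a zero (Matoušek, 2003). Hence $d\ge m-1$. □

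**Proof of Proposition 13** Let the level of a result be the length of the longest path ending at it in the graph of $X$. Every edge of this graph goes from an earlier level to a later one, and every result beyond level zero has an incoming edge from the preceding level.

Define $H$ by at most two equations on $Y$ for each result $x$. First, the sum of $Y_{xy}$ over $y$ in the level of $x$ is zero. Second, if $x$ is beyond level zero, the sum of $Y_{yx}$ over $y$ in the preceding level equals its value at $X$, which is positive. Then $X\in H$.

Let $Y\in H\cap\mathcal L_F$. An acyclic graph with at least one edge has a vertex with outgoing edges and no incoming ones. The first equations therefore force $Y$ to have no edge within a level. By the second equations and transitivity, each result $x$ has an incoming edge from every earlier level.

Suppose $Y$ had an edge $x\to z$ with $z$ in an earlier level than $x$. Then $y\to x\to z$ for some $y$ in the level of $z$. Skew symmetry gives $y\ne z$, and transitivity gives an edge $y\to z$ within a level, a contradiction. So any fixed ranking that lists the levels in order respects every edge of $Y$. □
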